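# Repeated eigenvalues of matrices with arbitrary Gaussian noise and the calibration of symmetry tests in Diffusion Tensor Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric $m\times m$ matrix is observed with Gaussian noise whose covariance is known and nonsingular, but otherwise arbitrary. We study the likelihood ratio statistic for hypotheses on the eigenvalue multiplicities of the mean, and the supremum of its tail probability over all null means and all covariances. For the hypothesis that two specified consecutive eigenvalues coincide, with $m\ge3$, this supremum is exactly the tail of the equal mixture of $\chi^2_{m-1}$ and $\chi^2_m$. For the equality of the $r$ largest or the $r$ smallest eigenvalues, with $2\le r\le m-1$, it is exactly the tail of the equal mixture of $\chi^2_{\nu-1}$ and $\chi^2_\nu$, where $\nu=(r-1)(2m-r+2)/2$. For every nontrivial closed hypothesis on a Gaussian mean, it lies between the tail of such a mixture and that of $\chi^2_\nu$, where $\nu$ is an affine invariant of the hypothesis. We compute this invariant for all multiplicity patterns. The proofs combine a maximum principle, which reduces the noise to low rank, with topological theorems on eigenvalue crossings in affine families of matrices. In diffusion tensor imaging, with an asymptotically Gaussian estimator and a consistent covariance estimate, the critical value $7.05$ gives prolate and oblate tests of uniform asymptotic level $5\%$ for every gradient table. The usual value $5.99$ can give an error probability near $8.1\%$.

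## 1. INTRODUCTION

The symmetries of a second order tensor are read from its repeated eigenvalues. In diffusion tensor imaging (DTI), spherical, prolate and oblate tensors indicate different tissue structures, and the distinction has to be made from a noisy estimate in each voxel [17, 18].

Gasbarra, Pajevic and Basser [9] developed the distribution theory for this task under isotropic Gaussian noise. They proposed gradient tables which make the noise isotropic when the true tensor is spherical. They also found that a commercial table produces markedly anisotropic noise, and named the extension beyond full isotropy as the next problem.

For the sphericity hypothesis, which is linear, anisotropy can be removed by weighting the residuals with the inverse covariance. The other hypotheses are curved and singular. Even after weighting, the null distribution depends on the covariance and on the unknown eigenvectors and eigenvalue gaps. In this paper we find its worst case, with no symmetry assumption on the noise and no lower bound on the gaps.

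### 1.1. MULTIPLICITY HYPOTHESES

Let $V$ be a finite dimensional Euclidean space and $M\subset V$ a nonempty closed set. We observe $\theta+\Sigma^{1/2}Z$, where $Z$ is standard Gaussian and $\Sigma\succ0$ is known. The likelihood ratio statistic for $\theta\in M$ against the unrestricted alternative is
$$T_\Sigma(x)=\min_{y\in M}\,\langle x-y,\Sigma^{-1}(x-y)\rangle .$$
Its *least favourable tail* is
$$\alpha_M(c)=\sup_{\theta\in M,\ \Sigma\succ0}\ \mathbb P\bigl(T_\Sigma(\theta+\Sigma^{1/2}Z)>c\bigr),\qquad c>0 .$$
Thus $c$ is a valid level $\alpha$ critical value for every covariance exactly when $\alpha_M(c)\le\alpha$. We write
$$Q_j(c)=\mathbb P(\chi_j^2>c),\qquad Q_0=0,\qquad \overline Q_j=\tfrac12(Q_{j-1}+Q_j).$$

Our main example is the space $V=\mathrm{Sym}_m$ of real symmetric matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$ and ordered eigenvalues $\gamma_1\ge\dots\ge\gamma_m$. Divide $\{1,\dots,m\}$ into consecutive clusters of sizes $m_1,\dots,m_k$. Let $M(m_1,\dots,m_k)$ be the closed set of matrices whose eigenvalues are equal within each cluster. A point of this set is *regular* if different clusters have different eigenvalues. Near such a point the set is a manifold of codimension
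$$d=\sum_{i=1}^k\Bigl(\frac{m_i(m_i+1)}2-1\Bigr).$$
We also need the integer
$$q=\max_b\ \#\{(i,j): i<j,\ i\text{ and }j\text{ in different clusters},\ b_i<b_j\},\tag{1.1}$$
where $b$ ranges over the vectors in $\mathbb R^m$ whose coordinates sum to zero within each cluster.

### 1.2. THE LEAST FAVOURABLE DISTRIBUTION

**Theorem 1.1.** *Let $M=M(m_1,\dots,m_k)$, with some $m_i\ge2$, and put $\nu=d+q$. For every $c>0$ the following hold.*

1. *For every pattern, $\overline Q_\nu(c)\le\alpha_M(c)\le Q_\nu(c)$.*
2. *If $M=\{\gamma_l=\gamma_{l+1}\}$, with $m\ge3$ and $1\le l\le m-1$, then $\nu=m$ and*
$$\alpha_M(c)=\tfrac12\mathbb P(\chi^2_{m-1}>c)+\tfrac12\mathbb P(\chi^2_m>c).$$
3. *If $M$ is the hypothesis that the $r$ largest, or the $r$ smallest, eigenvalues are equal, with $2\le r\le m-1$, then $\nu=(r-1)(2m-r+2)/2$ and $\alpha_M(c)=\overline Q_\nu(c)$.*

For sphericity the statistic is exactly $\chi^2_d$, so the upper bound in part 1 is attained. For the remaining patterns not covered by parts 2 and 3, we do not determine where $\alpha_M$ lies between the two bounds.

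**Remark 1.2.** At a fixed regular point the small noise limit of the statistic is $\chi^2_d$. For isotropic noise see [9, 17], and for limits at singular points see Drton [5]. Under isotropic noise, the gap comparison for Dyson Brownian motion of Mangoubi and Vishnoi [14] implies that the $\chi^2_2$ calibration of $\gamma_l=\gamma_{l+1}$ is conservative at every noise level. Part 2 shows that without isotropy the necessary number of degrees of freedom grows like $m$.

Andrews and Mikusheva [2] bound minimum distance statistics in terms of the largest curvature of the hypothesis, which is unbounded here. Concordet [4] studies least favourable strata for semidefinite rank constraints, under isotropy or in corank one. The mixture $\overline Q_\nu$ is classical as a worst case over covariances for *convex cones*, by work of Perlman [16] and Kodde and Palm [13]. The hypotheses in parts 2 and 3 are not convex and have empty interior.

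Section 2 reduces the noise to low rank, and section 3 applies this reduction to general closed hypotheses. Section 4 treats eigenvalue multiplicities and proves Theorem 1.1. Section 5 gives the consequences for DTI. The geometric and topological statements are proved in the Appendix.

## 2. REDUCTION TO NOISE OF LOW RANK

**Definition 2.1.** A *cap* of $M$ consists of a point $\theta\in M$, a linear subspace $L\subset V$ and a linear form $p$ on $L$ such that
$$p(x)\ge|x|^2\quad\text{for all sufficiently small }x\in L\text{ with }\theta+x\in M.\tag{2.1}$$
Its dimension is $\dim L$. The *index* $\nu(M)$ is the largest dimension of a cap.

The index does not depend on the inner product, since $p$ can be rescaled. If $M\ne V$, then $\nu(M)\ge1$: take a point outside $M$, a nearest point $\theta\in M$, and the line joining them.

**Theorem 2.2.** *Let $M\subset V$ be nonempty and closed, let $O\subset V$ be open, and let $\Sigma_0\succ0$. The supremum*
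$$\sup\bigl\{\mathbb P(\theta+\Sigma^{1/2}Z\in O):\ \theta\in M,\ 0\preceq\Sigma\preceq\Sigma_0\bigr\}$$
*is unchanged when it is restricted to covariances of rank at most $\nu(M)$.*

*Proof.* Choose the inner product so that $\Sigma_0=I$, and let $s$ be the restricted supremum. Take $\varphi\in C_c^\infty(O)$ with $0\le\varphi\le1$. With a suitable normalization of the Fourier transform,
$$F(\theta,\Sigma):=\mathbb E\,\varphi(\theta+\Sigma^{1/2}Z)=\int_V\widehat\varphi(\omega)\,e^{i\langle\omega,\theta\rangle-\langle\omega,\Sigma\omega\rangle/2}\,d\omega .$$
Hence $F$ is continuous for $\Sigma\succeq0$ and smooth in $\theta$. If $u$ lies in the range of $\Sigma$, then $\Sigma-tuu^\top\succeq0$ for small $t\ge0$, and
$$\frac d{dt}\Big|_{t=0+}F(\theta,\Sigma-tuu^\top)=-\tfrac12\langle u,\nabla_\theta^2F(\theta,\Sigma)\,u\rangle .\tag{2.2}$$

For $\varepsilon>0$, the function
$$F(\theta,\Sigma)-\varepsilon\operatorname{Tr}\Sigma-\tfrac\varepsilon2|\theta|^2$$
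attains its maximum over $M\times\{0\preceq\Sigma\preceq I\}$ at some $(\theta_*,\Sigma_*)$. Let $L$ be the range of $\Sigma_*$. Maximality in $\Sigma$ and (2.2) give
$$\langle u,\nabla_\theta^2F(\theta_*,\Sigma_*)u\rangle\ge2\varepsilon|u|^2,\qquad u\in L .$$
So $g(\theta)=F(\theta,\Sigma_*)-\frac\varepsilon2|\theta|^2$ has Hessian at least $\varepsilon I$ on $L$ at $\theta_*$. For small $x\in L$ with $\theta_*+x\in M$, maximality in $\theta$ and Taylor's formula give
$$0\ge g(\theta_*+x)-g(\theta_*)\ge\langle\nabla g(\theta_*),x\rangle+\tfrac\varepsilon4|x|^2 .$$
This is (2.1) with $p(x)=-4\varepsilon^{-1}\langle\nabla g(\theta_*),x\rangle$. Therefore $\operatorname{rank}\Sigma_*\le\nu(M)$, and every admissible pair $(\theta,\Sigma)$ satisfies
$$F(\theta,\Sigma)-\varepsilon\operatorname{Tr}\Sigma-\tfrac\varepsilon2|\theta|^2\le F(\theta_*,\Sigma_*)\le s .$$
Let $\varepsilon\to0$, and then let $\varphi$ increase to the indicator of $O$. ∎

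**Remark 2.3.** The idea of lowering the rank of a Gaussian measure while keeping its centre on a given set is due to Klartag [12, Theorem 3.3]. Using Eldan's stochastic localization [6], he reaches rank equal to the codimension for regular zero sets of holomorphic maps, and he points out the difficulty of the real case [12, Remark 3.5]. Theorem 2.2 replaces the stochastic construction by a maximum principle and applies to every closed set, with the index in place of the codimension.

## 3. GENERAL CLOSED HYPOTHESES

The index is a local quantity. To identify $\alpha_M$ exactly we use a global property.

**Definition 3.1.** For $j\ge1$, the set $M$ has *property $E_j$* if, for every $\theta\in M$ and every linear map $A:\mathbb R^j\to V$, there is a unit vector $x$ with $\theta+Ax\in M$.

In other words, $M$ meets the boundary of every $j$-dimensional ellipsoid centred on $M$.

**Theorem 3.2.** *Let $M\ne V$ be nonempty and closed, let $\nu=\nu(M)$, and let $c>0$. Then*
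$$\overline Q_\nu(c)\le\alpha_M(c)\le Q_\nu(c).$$
*Property $E_j$ implies $\nu\le j$. If $M$ has property $E_\nu$, then $\alpha_M(c)=\overline Q_\nu(c)$.*

*Proof.* **Upper bounds.** Fix the covariance of the experiment, and choose the inner product which makes it the identity. The rejection region is the open set $O=\{x:\operatorname{dist}(x,M)^2>c\}$. By Theorem 2.2 it suffices to bound $\mathbb P(\theta+AZ\in O)$, where $\theta\in M$, the vector $Z$ is standard Gaussian in $\mathbb R^\nu$, and $A:\mathbb R^\nu\to V$ has norm at most one.

Put $C=\{x\in\mathbb R^\nu:\theta+Ax\in M\}$. Since $0\in C$,
$$\operatorname{dist}(\theta+AZ,M)\le\operatorname{dist}(Z,C)\le|Z|,$$
which proves $\alpha_M\le Q_\nu$.

Suppose that $E_\nu$ holds. Applying it to the multiples of $A$, we see that $C$ contains a point of every norm. We compare $C$ with the ray $C_0=\{te_1:t\ge0\}$, conditionally on $|Z|=\varrho$.

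If $\varrho^2\le c$, the whole sphere of radius $\varrho$ is within distance $\sqrt c$ of both sets. If $\varrho^2>c$, put $t=\sqrt{\varrho^2-c}$. For $|z|=\varrho$,
$$\operatorname{dist}(z,C_0)^2\le c\iff z_1\ge t\iff|z-te_1|^2\le c .$$
As $C$ contains a point of norm $t$, rotation invariance gives
$$\mathbb P(\operatorname{dist}(Z,C)^2>c)\le\mathbb P(\operatorname{dist}(Z,C_0)^2>c).$$
Finally, $\operatorname{dist}(Z,C_0)^2=\min(Z_1,0)^2+Z_2^2+\dots+Z_\nu^2$ has tail $\overline Q_\nu$.

**Lower bound.** Take a cap $(\theta,L,p)$ of dimension $\nu$. We may assume $p\ne0$, because if $p=0$ satisfies (2.1), then so does every linear form. Use orthonormal coordinates $(u,x,z)$ centred at $\theta$, where $(u,x)\in\mathbb R\times\mathbb R^{\nu-1}$ are coordinates on $L$, $z\in L^\perp$, and $p=p_0u$ with $p_0>0$.

Give the coordinates in these three groups independent errors with standard deviations $\delta^3$, $\delta$ and $\varepsilon$, respectively. With $Z=(Z_1,Z',Z'')$, the statistic is
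$$T_{\delta,\varepsilon}=\min_{(u,x,z)\in M}\Bigl\{(Z_1-u/\delta^3)^2+|Z'-x/\delta|^2+|Z''-z/\varepsilon|^2\Bigr\}\le|Z|^2 .\tag{3.1}$$
For fixed $Z$ and $\delta$, the minimizers are bounded and have $z=O(\varepsilon)$. Since $M$ is closed,
$$\liminf_{\varepsilon\to0}T_{\delta,\varepsilon}\ge T_\delta:=\min_{(u,x,0)\in M}\bigl\{(Z_1-u/\delta^3)^2+|Z'-x/\delta|^2\bigr\}.$$

The minimizers in $T_\delta$ have $u=O(\delta^3)$ and $x=O(\delta)$, so (2.1) applies to them for small $\delta$. It gives $u\ge0$ and $|x|^2\le p_0u=O(\delta^3)$. Hence $x/\delta\to0$, and
$$\liminf_{\delta\to0}T_\delta\ge\min(Z_1,0)^2+|Z'|^2 .$$
Two applications of Fatou's lemma give
$$\alpha_M(c)\ge\liminf_{\delta\to0}\liminf_{\varepsilon\to0}\mathbb P(T_{\delta,\varepsilon}>c)\ge\overline Q_\nu(c).\tag{3.2}$$

**Property $E_j$ and the index.** If a cap has dimension greater than $j$, then $\ker p$ has dimension at least $j$, and $\theta$ is isolated in $M\cap(\theta+\ker p)$. A small sphere then contradicts $E_j$. ∎

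**Remark 3.3.** Both bounds occur. A linear subspace of codimension $\nu$ has $\alpha_M=Q_\nu$. A nonzero pointed closed convex cone has a cap of dimension $\dim V$ at its vertex. It has property $E_{\dim V}$ because it is connected and unbounded. For such a cone the theorem gives $\overline Q_{\dim V}$, the classical bound of [13, 16].

## 4. EIGENVALUE MULTIPLICITIES

### 4.1. The index

**Proposition 4.1.** *The index of $M(m_1,\dots,m_k)$ is $d+q$.*

Suppose that one cluster has size $r\ge2$ and the others are singletons, with $a$ of them above it and $a'$ below it. In (1.1) the vector $b$ vanishes on the singletons. If it has $n_+$ positive and $n_-$ negative coordinates, the count is $an_++a'n_-$. For $b\ne0$ the possible values are $n_\pm\ge1$ with $n_++n_-\le r$. Therefore
$$\nu=\frac{(r-1)(r+2)}2+(r-1)\max(a,a')+\min(a,a').\tag{4.1}$$
This equals $m$ when $r=2$, and it equals $(r-1)(2m-r+2)/2$ when $aa'=0$.

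### 4.2. Double eigenvalues

**Theorem 4.2.** *Let $m\ge3$ and $1\le l\le m-1$. Let*
$$A(x)=A_0+x_1A_1+\dots+x_mA_m,\qquad A_i\in\mathrm{Sym}_m .$$
*If $\gamma_l(A_0)=\gamma_{l+1}(A_0)$, then $\gamma_l(A(x))=\gamma_{l+1}(A(x))$ for some unit vector $x\in\mathbb R^m$.*

Thus a spectral gap which is open on the boundary of an $m$-dimensional ellipsoid of matrices cannot close at its centre. The statement is false for $m=2$. By (4.1) and Theorem 3.2, it is also false with only $m-1$ parameters.

### 4.3. Multiple extreme eigenvalues

The $r$ smallest eigenvalues of a matrix are equal exactly when it has the form $sI+P$, with $P\succeq0$ and $\operatorname{rank}P\le m-r$. For these hypotheses we use a connectedness theorem.

**Theorem 4.3.** *Let $1\le\rho\le m-2$. Let $\mathcal A\subset\mathrm{Sym}_m$ be an affine subspace of codimension at most $\binom{\rho+2}2-1$, such that $\mathcal S=\{P\in\mathcal A:P\succeq0\}$ is nonempty and bounded. Then*
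$$R=\{P\in\mathcal S:\operatorname{rank}P\le\rho\}$$
*contains the extreme points of $\mathcal S$ and is connected.*

**Corollary 4.4.** *For $2\le r\le m-1$, the set $M=\{\gamma_{m-r+1}=\dots=\gamma_m\}$ has property $E_\nu$, where $\nu=(r-1)(2m-r+2)/2$.*

*Proof.* Put $\rho=m-r$, so that $\nu=\binom{m+1}2-\binom{\rho+2}2$. Fix $\theta\in M$ and $A:\mathbb R^\nu\to\mathrm{Sym}_m$. The set $M$ is a cone, invariant under adding multiples of $I$. We may therefore assume $\theta\succeq0$ and $\operatorname{rank}\theta\le\rho$. We may also assume $\theta\ne0$, since the case $\theta=0$ follows by a limit, using compactness of the unit sphere.

Consider the linear map
$$(t,x,s)\mapsto t\theta+Ax+sI .$$
A nonzero element of its kernel has $x\ne0$, because $\theta$ and $I$ are linearly independent. If there is one, normalize it so that $|x|=1$ and $t\le0$. Then $\theta+Ax=(1-t)\theta-sI\in M$, as required.

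Otherwise the map is injective. The matrices of trace one in its image form an affine space $\mathcal A$ of codimension $\binom{\rho+2}2-1$, to which Theorem 4.3 applies. No element of $R$ is a multiple of $I$, so $(t,x)\ne0$ on $R$.

The continuous function $|x|-t$ is negative at $\theta/\operatorname{Tr}\theta\in R$. Since $I/m\in\mathcal S$ has $t=0$, some extreme point of $\mathcal S$ has $t\le0$, and there $|x|-t>0$. By connectedness some $P\in R$ has $t=|x|>0$. Then $x/t$ is a unit vector and $\theta+A(x/t)=(P-sI)/t\in M$. ∎

*Proof of Theorem 1.1.* Part 1 follows from Theorem 3.2 and Proposition 4.1. The values of $\nu$ in parts 2 and 3 are given by (4.1). Property $E_\nu$ holds by Theorem 4.2 in part 2, and by Corollary 4.4 in part 3, with a change of sign for the largest eigenvalues. Theorem 3.2 then gives $\alpha_M=\overline Q_\nu$. ∎

**Remark 4.5.** The case $\theta=0$ of Corollary 4.4 is the theorem of Friedland and Loewy [7]. Crossings in linear families are also the subject of [8]. Our application needs arbitrary centres and, in Theorem 4.2, an arbitrary prescribed gap.

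The assertion about extreme points in Theorem 4.3 is the standard rank bound [3, 15]. Barvinok [3] showed that a matrix of rank at most $\rho$ still exists when one more equation is imposed and the feasible set remains nonempty and bounded. Our connectedness proof borrows from his the comparison of a sphere with a projective space of kernels. The use of eigenbundles together with quadratic inequalities in the proof of Theorem 4.2 is in the spirit of Agrachev and Lerario [1].

## 5. ASYMPTOTIC TESTS AND DTI GRADIENT TABLES

### 5.1. Asymptotically Gaussian estimators

Because the bounds hold for all means and covariances, they pass to estimators without any condition on the eigenvalue gaps. Let $\bar D^{(n)}\in M$ be any sequence of true matrices. Suppose that an estimator $D^{(n)}$ and a positive definite covariance estimate $\widehat\Sigma_n$ satisfy
$$\Sigma_n^{-1/2}(D^{(n)}-\bar D^{(n)})\xrightarrow{\ law\ }\mathcal N(0,I),\qquad \Sigma_n^{-1/2}\widehat\Sigma_n\Sigma_n^{-1/2}\xrightarrow{\ P\ }I,\tag{5.1}$$
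for some deterministic $\Sigma_n\succ0$. Put $T^{(n)}=T_{\widehat\Sigma_n}(D^{(n)})$.

**Corollary 5.1.** *Fix a hypothesis in part 2 or 3 of Theorem 1.1. Under (5.1),*
$$\limsup_{n\to\infty}\mathbb P(T^{(n)}>c)\le\overline Q_\nu(c),\qquad c>0 .$$
*For the other patterns the same holds with $Q_\nu$.*

*Proof.* The second condition gives $T^{(n)}=(1+o_P(1))\,T_{\Sigma_n}(D^{(n)})$. Write $T_{\Sigma_n}(D^{(n)})=h_n(Z_n)^2$, where $Z_n$ is the standardized error in (5.1) and
$$h_n(z)=\operatorname{dist}\bigl(z,\Sigma_n^{-1/2}(M-\bar D^{(n)})\bigr).$$
Each $h_n$ is 1-Lipschitz. In a Skorokhod coupling with $Z_n\to Z$ almost surely, we have $h_n(Z_n)-h_n(Z)\to0$. Theorem 1.1 bounds the tail of $h_n(Z)^2$ for every $n$, and the bound is continuous in $c$. ∎

### 5.2. Prolate and oblate tensors

For $m=3$, the prolate hypothesis is $M=\{sI+vv^\top:s\in\mathbb R,\ v\in\mathbb R^3\}$, and the oblate hypothesis is $-M$. Both have least favourable tail
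$$\overline Q_3(c)=1-\Phi(\sqrt c)+\Bigl(\frac12+\sqrt{\frac c{2\pi}}\Bigr)e^{-c/2},$$
where $\Phi$ is the standard Gaussian distribution function. This gives the following rounded values.

| Nominal level | $\chi^2_2$ critical value | Its worst error probability | Smallest value valid for all covariances |
|---|---|---|---|
| 5% | 5.991 | 8.10% | 7.045 |
| 1% | 9.210 | 1.83% | 10.501 |

Not every covariance arises from a gradient table, but gradient tables already produce the worst case. Consider the Rician model of [9, section 6], with known reference signal and noise parameter. At a spherical tensor $\bar\gamma I$, a single shell with directions $u_i$, repeated $n_i$ times, has Fisher information
$$J(H,H)=w_0\sum_in_i\,(u_i^\top Hu_i)^2,\qquad H\in\mathrm{Sym}_3,\tag{5.2}$$
where $w_0>0$ does not depend on the directions. Take
$$u_1=e_1,\quad u_2=e_2,\quad u_3=e_3,\quad u_4=\frac{e_2+e_3}{\sqrt2},\quad u_5=\frac{e_1+e_3}{\sqrt2},\quad u_6=\frac{e_1+e_2}{\sqrt2}.$$

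**Proposition 5.2.** *Fix $\bar\gamma>0$, a shell, and $c,\tau>0$. There are positive integers $n_1,\dots,n_6$ and $\kappa>0$ with the following property. Along the prolate tensors*
$$\bar D^{(n)}=\bar\gamma I+\kappa n^{-1/2}e_3e_3^\top,$$
*any estimators satisfying (5.1) with the efficient covariance $\Sigma_n=(nJ)^{-1}$ have*
$$\liminf_{n\to\infty}\mathbb P(T^{(n)}>c)\ge\overline Q_3(c)-\tau .$$
*The same holds for the oblate hypothesis, with $-\kappa$ in place of $\kappa$.*

*Proof.* The functions $y_i=u_i^\top Hu_i$ are linear coordinates on $\mathrm{Sym}_3$. Declare them orthonormal. Put $\theta=e_3e_3^\top$ and $L=\{y_2=y_3=y_4=0\}$, the space of matrices supported on the first row and column.

Suppose that $H\in L$ and $\theta+H=sI+vv^\top$. The lower $2\times2$ block forces $s=0$ and $v=\pm(t,0,1)$ for some $t$. The section of $M$ is therefore the parabola
$$y_1=t^2,\qquad y_5=t+t^2/2,\qquad y_6=t^2/2 .$$
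So $(\theta,L,2y_1)$ is a cap of dimension three, and the covariances used in (3.1) are diagonal in the coordinates $y_i$. By (3.2), one of them, say $\Sigma$, has rational variances and rejection probability greater than $\overline Q_3(c)-\tau$.

Choose the $n_i$ inversely proportional to these variances. By (5.2), $J^{-1}=\kappa^2\Sigma$ for some $\kappa>0$. Then $\kappa^{-1}\sqrt n(D^{(n)}-\bar\gamma I)$ converges in law to $\theta+\Sigma^{1/2}Z$. Since $M$ is a cone invariant under adding multiples of $I$, the statistic $T^{(n)}$ converges in law to $T_\Sigma(\theta+\Sigma^{1/2}Z)$. The portmanteau theorem gives the claim, and a change of sign gives the oblate case. ∎

## 6. CONCLUSION

Likelihood ratio tests for repeated eigenvalues can be calibrated simultaneously for all known Gaussian noise covariances and all eigenvalue gaps. For a double eigenvalue in dimension $m\ge3$, and for a multiple extreme eigenvalue short of sphericity, the sharp calibration is an equal mixture of two consecutive chi-square laws. Curvature fixes the number of degrees of freedom. Topology saves the last half degree, because in sections of the critical dimension a crossing cannot be enclosed in an ellipsoid centred on it.

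In DTI, asymptotic validity for every gradient table costs an increase of the 5% critical value from $5.99$ to about $7.05$. For a particular table this value may be conservative. Two questions remain open: the last half degree of freedom for the other multiplicity patterns, and the exact size for a prescribed anisotropic covariance.

## 7. APPENDIX

### 7.1. Proof of Proposition 4.1

Write $M=M(m_1,\dots,m_k)$.

**Curvature at a regular point.** After a rotation, a regular point is $\theta=\operatorname{diag}(\gamma)$. Near it, $M$ is parametrized by $e^S(\theta+\Lambda)e^{-S}$, where $\Lambda$ is scalar on each cluster and $S$ is skew-symmetric with zero diagonal blocks. The tangent space $\mathcal T$ consists of the matrices $\Lambda+[S,\theta]$. The normal space consists of the block diagonal matrices with traceless blocks, and has dimension $d$.

A normal matrix $B$ can be brought to the form $\operatorname{diag}(b)$ by rotating within the clusters. As in [9, Appendix], expansion of the exponential gives
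$$\langle B,e^S(\theta+\Lambda)e^{-S}-\theta\rangle=\sum_{i<j}(b_j-b_i)(\gamma_i-\gamma_j)S_{ij}^2+O\bigl((|S|+|\Lambda|)^3\bigr).$$
Let $\mathrm{II}_B$ denote the quadratic form on $\mathcal T$ defined by this sum. By (1.1), the largest dimension of a subspace on which some $\mathrm{II}_B$ is positive definite is $q$.

Locally $M$ is a graph $\{\theta+t+h(t):t\in\mathcal T\}$, with $h(t)$ normal, and
$$h(t)=O(|t|^2),\qquad\langle B,h(t)\rangle=\mathrm{II}_B(t)+o(|t|^2).\tag{7.1}$$

**Lower bound.** Choose $B$ and a $q$-dimensional subspace $\mathcal T_1\subset\mathcal T$ on which $\mathrm{II}_B$ is positive definite. Put $L=\mathcal T_1\oplus\mathcal T^\perp$. A small $x\in L$ with $\theta+x\in M$ has the form $t+h(t)$ with $t\in\mathcal T_1$. By (7.1), a multiple of $\langle B,\cdot\rangle$ satisfies (2.1). Thus $\nu(M)\ge d+q$.

**Upper bound.** Let $(\theta,L,p)$ be any cap, where $\theta$ need not be regular. Let $\pi$ be the orthogonal projection onto $L$, and define
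$$g(\theta+x)=p(\pi x)-\tfrac12|\pi x|^2+K|x-\pi x|^2 .$$
Choose a closed ball about $\theta$ on which (2.1) holds. The first two terms of $g$ have a positive sum at the points of $M\cap(\theta+L)$ on the boundary sphere. By compactness, for large $K$ the function $g$ is positive at all points of $M$ on that sphere. Also $g(\theta)=0$. Hence, for every sufficiently small matrix $W$, the function $g+\langle W,\cdot\rangle$ has a local minimum on $M$ at some point $y$ inside the ball.

We claim that, for almost every $W$, all such minima are regular. If $y$ is not regular, it belongs to one of finitely many manifolds $\mathcal M\subset M$, each consisting of the matrices with a fixed, strictly coarser, exact pattern. The gradient $B=\nabla g(y)+W$ is normal to $\mathcal M$.

Some eigenspace $E$ of $y$ merges several clusters. Take a nonzero traceless matrix $\Delta$, supported on $E$, whose ordered multiplicities on $E$ are the sizes of these clusters. For every orthogonal transformation $U$ of $E$ and small $t\ge0$, we have $y+tU\Delta U^\top\in M$. So $\langle B,U\Delta U^\top\rangle\ge0$. The Haar average of $U\Delta U^\top$ is zero, and therefore all these inner products vanish.

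The matrices $U\Delta U^\top$ are themselves normal to $\mathcal M$. Thus $(y,B)$ lies in a proper subbundle of the normal bundle of $\mathcal M$, of total dimension less than $\dim\mathrm{Sym}_m$. Its image under the smooth map $(y,B)\mapsto B-\nabla g(y)$ has measure zero. This proves the claim.

Choose $W$ so that $y$ is regular, and let $\mathcal T$ now be the tangent space at $y$. The second order condition and (7.1) give
$$\mathrm{II}_B(t)+\tfrac12\langle t,\nabla^2g\;t\rangle\ge0,\qquad t\in\mathcal T .$$
The Hessian of $g$ is negative definite on $L$, so $\mathrm{II}_B$ is positive definite on $L\cap\mathcal T$. Hence $\dim L-d\le\dim(L\cap\mathcal T)\le q$. ∎

### 7.2. Proof of Theorem 4.2

All homology and cohomology groups have coefficients in $\mathbb Z_2$. We use two standard facts.

* If $E$ is a real vector bundle of rank $j$, the first Stiefel–Whitney class $\xi$ of the tautological line on its projective bundle satisfies $\sum_{i=0}^jw_i(E)\xi^{j-i}=0$. See [11, Chapter 17].
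* If $K$ is a compact, locally contractible subset of a closed $n$-manifold $X$, then $H_n(X,X\setminus K)\cong H^0(K)$, and the image of the fundamental class of $X$ corresponds to $1$. See [10, Theorem 3.44].

Suppose that $\gamma_l(A(x))>\gamma_{l+1}(A(x))$ on the whole sphere $S=S^{m-1}$. The spans $E_+(x)$ of the first $l$ eigenvectors and $E_-(x)$ of the last $m-l$ eigenvectors are then smooth bundles over $S$, and their sum is trivial. Put
$$X=\mathbb{RP}^{m-1}\times\mathbb{RP}^{m-1},\qquad Y=\{(x,[v],[w]):x\in S,\ v\in E_+(x),\ w\in E_-(x)\}.$$
These are closed manifolds of dimensions $2m-2$ and $2m-3$. Let $f:Y\to X$ forget $x$.

For unit vectors $v,w$, define functions on $X$ by
$$\psi_i=v^\top A_iv-w^\top A_iw\quad(0\le i\le m),\qquad\psi=(\psi_1,\dots,\psi_m).$$
Since the gap is open,
$$\psi_0+\langle x,\psi\rangle>0\quad\text{on }Y.\tag{7.2}$$
Thus $f$ takes values in $U=X\setminus K$, where $K=\{\psi=0,\ \psi_0\le0\}$. We show that $f_*[Y]$ vanishes in $H_{2m-3}(U)$, and then contradict this by computing an intersection number.

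**Step 1: $f_*[Y]=0$ in $H_{2m-3}(X)$.** As $m\ge3$, one of $E_\pm$ has rank less than $m-1$. Its total Stiefel–Whitney class is $1$, because $H^i(S)=0$ for $0<i<m-1$. The sum of the two bundles is trivial, so the other class is also $1$.

Let $\xi,\eta\in H^1(X)$ be the generators from the two factors. The projective bundle relations give $f^*\xi^l=0$ and $f^*\eta^{m-l}=0$. In particular $f^*\xi^{m-1}=f^*\eta^{m-1}=0$. The group $H^{2m-3}(X)$ is spanned by $\xi^{m-1}\eta^{m-2}$ and $\xi^{m-2}\eta^{m-1}$, so every class in it vanishes on $f_*[Y]$.

**Step 2: $f_*[Y]=0$ in $H_{2m-3}(U)$.** The set $K$ is compact and semialgebraic, hence locally contractible. It contains the diagonal of $X$.

Given $([v],[w])\in K$, choose unit representatives with $\langle v,w\rangle\ge0$. The vectors $a=(v+w)/2\ne0$ and $b=(v-w)/2$ are orthogonal. For $0\le t\le1$ put
$$v_t=\frac{a+tb}{\sqrt{|a|^2+t^2|b|^2}},\qquad w_t=\frac{a-tb}{\sqrt{|a|^2+t^2|b|^2}} .$$
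Then
$$\psi_i(v_t,w_t)=\frac t{|a|^2+t^2|b|^2}\,\psi_i(v,w),\qquad0\le i\le m .$$
This path joins the given point to the diagonal within $K$. Hence $K$ is connected.

By duality, $H_{2m-2}(X)\to H_{2m-2}(X,U)$ is onto. The exact sequence of the pair shows that $H_{2m-3}(U)\to H_{2m-3}(X)$ is injective, and Step 1 gives the assertion.

**Step 3: an odd intersection number.** Let $e_1,\dots,e_m$ be an orthonormal eigenbasis of $A_0$, in decreasing order of the eigenvalues. Let $\lambda_1,\lambda_2$ be the duals of the tautological line bundles of the two factors of $X$. The bundle
$$\mathcal V=\lambda_1^{\oplus(l-1)}\oplus\lambda_2^{\oplus(m-l-1)}\oplus\mathbb R^m$$
has rank $2m-2$, and it has the section
$$\sigma=\Bigl((\langle v,e_i\rangle)_{i<l},\ (\langle w,e_j\rangle)_{j>l+1},\ \psi\Bigr).$$
Wherever the first two groups of components vanish,
$$v^\top A_0v\le\gamma_l(A_0)=\gamma_{l+1}(A_0)\le w^\top A_0w,\qquad\text{so }\psi_0\le0 .\tag{7.3}$$
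All zeros of $\sigma$ therefore lie in $K$, and $\widehat\sigma=\sigma/|\sigma|$ maps $U$ into the unit sphere bundle $S(\mathcal V)$.

Fix $x_*\in S$. The constant section $(0,0,x_*)$ has as its image a closed submanifold $X_*\subset S(\mathcal V)$ of codimension $2m-3$. By Step 2, the mod 2 intersection number of $\widehat\sigma\circ f$ with $X_*$ is zero.

We now deform $f^*\sigma$ through nowhere vanishing sections of $f^*\mathcal V$. First replace its last component by $(1-t)\psi+tx$, for $0\le t\le1$. No zero appears: where the first two groups vanish, (7.2) and (7.3) give $\langle x,\psi\rangle>0$.

Once the last component is the unit vector $x$, the other components can be deformed freely. Replace the $e_i$ by an ordered orthonormal eigenbasis $e_i^*$ of $A(x_*)$. We obtain the section
$$\Bigl((\langle v,e_i^*\rangle)_{i<l},\ (\langle w,e_j^*\rangle)_{j>l+1},\ x\Bigr).$$
After normalization it meets $X_*$ at exactly one point of $Y$, namely $(x_*,[e_l^*],[e_{l+1}^*])$. Near that point the three displayed groups define a local diffeomorphism from $Y$ to $\mathbb R^{l-1}\times\mathbb R^{m-l-1}\times S$. The intersection is therefore transverse, and the intersection number is one. This is a contradiction. ∎

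### 7.3. Proof of Theorem 4.3

For $P\in\mathcal S$ with range $W$ of dimension $j$, put
$$F(P)=\{P'\in\mathcal S:\operatorname{range}P'\subset W\}.$$
Any representation of $P$ as a convex combination of points of $\mathcal S$, with positive weights, uses only points of $F(P)$. Since $P$ is positive definite on $W$, the affine hull of $F(P)$ is $\mathcal A\cap\mathrm{Sym}(W)$. Its relative boundary $\partial F(P)$ consists of its matrices of rank less than $j$. Moreover,
$$\dim F(P)\ge\binom{j+1}2-\binom{\rho+2}2+1 .\tag{7.4}$$
The right side is positive for $j>\rho$, so all extreme points of $\mathcal S$ lie in $R$.

Suppose that $R$ is the disjoint union of nonempty compact sets $R_0$ and $R_1$.

**Step 1: a face joining the two parts.** Take any $P_0\in R_0$ and $P_1\in R_1$ which minimize $j=\operatorname{rank}(P_0+P_1)$. Put $F=F((P_0+P_1)/2)$. We have $j>\rho$, since otherwise the segment $[P_0,P_1]$ would lie in $R$. In particular $P_0,P_1\in\partial F$.

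For $P\in\partial F$, minimality of $j$ shows that $F(P)$ meets at most one of $R_0,R_1$. Since $P$ is a convex combination of extreme points, it lies in exactly one of the compact sets $\operatorname{conv}R_0$ and $\operatorname{conv}R_1$. Thus $\partial F$ is disconnected, and $\dim F=1$. By (7.4), $j=\rho+1$. We have proved:

> $(*)$ For all $P_0\in R_0$ and $P_1\in R_1$, $\operatorname{rank}(P_0+P_1)\ge\rho+1$. Equality occurs for some pair. Whenever it occurs, $F((P_0+P_1)/2)=[P_0,P_1]$.

Choose a pair with equality, and restrict to matrices supported on a subspace of dimension $\rho+2$ containing both ranges. The codimension of $\mathcal A$ does not increase, and both parts of $R$ remain nonempty. We may therefore assume
$$m=\rho+2\ge3,\qquad\dim\mathcal A\ge\binom{m+1}2-\binom m2+1=m+1 .$$

**Step 2: every kernel direction gives such a face.** Let $\Omega\subset\mathbb{RP}^{m-1}$ be the set of lines $[a]$ annihilated by some $P_0\in R_0$ and by some $P_1\in R_1$. It is nonempty by $(*)$ and closed by compactness.

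For $[a]\in\Omega$, statement $(*)$ shows that $P_0+P_1$ has kernel exactly $[a]$. It also shows that
$$\mathcal L_a=\{P\in\mathcal A:Pa=0\}$$
is a line which meets $\mathcal S$ in $[P_0,P_1]$. Hence $\dim\mathcal A=m+1$, and the $m$ equations $Pa=0$ are independent on $\mathcal A$. For $a'$ near $a$, the set $\mathcal L_{a'}$ is therefore a line depending continuously on $a'$.

That line contains a matrix close to $(P_0+P_1)/2$. This matrix has $m-1$ positive eigenvalues and annihilates $a'$, so it belongs to $\mathcal S$. Thus $\mathcal L_{a'}\cap\mathcal S$ is a segment with endpoints in $R$.

As $a'\to a$, these endpoints can accumulate only at $\mathcal L_a\cap R=\{P_0,P_1\}$. They cannot both approach the same point, because the segment contains a point tending to the midpoint. So one endpoint tends to $P_0$ and the other to $P_1$. For $a'$ close to $a$ they lie in $R_0$ and $R_1$, respectively.

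It follows that $\Omega$ is open, and hence $\Omega=\mathbb{RP}^{m-1}$. The endpoints $P_i(a)\in R_i$ depend continuously on $[a]$.

**Step 3: the contradiction.** The average of the midpoints belonging to two different kernel lines is positive definite. So $\mathcal S$ is a convex body of dimension $m+1$. Its boundary $\mathcal B$ consists of its singular matrices and is homeomorphic to $S^m$. By Step 2,
$$([a],t)\mapsto(1-t)P_0(a)+tP_1(a)$$
is a homeomorphism from $\mathbb{RP}^{m-1}\times(0,1)$ onto $\mathcal B\setminus R$. Its inverse recovers $[a]$ as the kernel.

The open sets $U_i=\mathcal B\setminus R_{1-i}$, for $i=0,1$, cover $\mathcal B$, and their intersection is $\mathcal B\setminus R$. Since $m\ge3$, we have $H_2(\mathcal B;\mathbb Z_2)=0$. By the Mayer–Vietoris sequence, the map
$$\mathbb Z_2=H_1(U_0\cap U_1;\mathbb Z_2)\longrightarrow H_1(U_0;\mathbb Z_2)\oplus H_1(U_1;\mathbb Z_2)$$
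is injective. The generator is represented by any projective line, placed at $t=1/2$.

Fix $i$ and $P\in R_i$. The kernel of $P$ has dimension at least two, so it contains a projective line. For every $[a]$ on that line, $P_i(a)=P$. Moving $t$ from $1/2$ to $i$ contracts the corresponding loop to $P$ inside $U_i$. The generator thus maps to zero in both summands, contradicting injectivity. Hence $R$ is connected. ∎
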